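# Efficient Cost-Sharing Mechanisms for Prize-Collecting Problems with Private Demands

Claude

*Autonomous unpublished manuscript*

**Abstract** Cost-sharing mechanisms for network design usually assume that the provider knows what each customer needs and only has to elicit what it is worth. We study the case in which the demand is private as well.

Our main result is a randomized polynomial-time mechanism for the prize-collecting Steiner forest problem in which each of $k$ players privately holds his terminals and his valuation. For every outcome of its random choices, the mechanism is weakly group-strategyproof and collects exactly the cost of the solution it builds, which consists of a shared network and individual connections. Its expected social cost is $O(\log k)$ times the optimum. This is best possible even if the terminals are public. The same guarantee holds for multicommodity rent-or-buy and metric facility location with private locations, volumes and valuations.

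These results follow from a lifting technique that derives mechanisms from rules for predicting a good solution from a sample of the players. For additive resource costs, it also turns every $R$-competitive random-order online algorithm into an $O(R\log k)$-approximate mechanism.

## 1 Introduction

### 1.1 Motivation

In the *prize-collecting Steiner forest problem (PCSF)* we have a graph with edge costs and $k$ terminal pairs $(s_i,t_i)$ with penalties. We must buy a forest and pay the penalties of the pairs that it leaves unconnected. Gupta, Könemann, Leonardi, Ravi and Schäfer [13] gave a group-strategyproof cost-sharing mechanism for this problem that is 3-budget balanced and $O(\log^2k)$-approximate. As in most of the literature, only one number per player is private.

A provider normally learns the terminals from the players, who may misreport them. Consider a path $o,u,u'$ with edge costs 8 and 4, and infinite penalties. Player 1 wants to connect $u$ to $o$ and has valuation 10. Player 2 wants to connect $u'$ to $o$ and has valuation 6.5. The cost shares of [13] are 5 and 7, so player 2 leaves and player 1 pays 8. If player 1 claims the terminal $u'$ instead, then both players pay 6, and his path still contains $u$.

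We ask whether incentives, budget balance, efficiency and polynomial running time can be reconciled when the entire demand of a player is private.

### 1.2 Cost-Sharing Mechanisms

With private demands, a player has preferences over sets of resources. The mechanism decides which resources to build, who may use them, and what everybody pays. As in [13], players can be served jointly or individually. Here we allow a combination: a player may use shared resources and complete them with resources built for him alone.

A mechanism is *weakly group-strategyproof* [17] if no coalition can misreport so that all its members strictly gain. It is *budget balanced* if the payments equal the cost of what is built. The *social cost* [19] is this cost plus the value that the players forgo. A mechanism is *$\alpha$-approximate* if its expected social cost is at most $\alpha$ times the optimum.

### 1.3 Our Results and Techniques

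Our main result is an $O(\log k)$-approximate mechanism for PCSF with private terminals. A matching lower bound holds for a single edge. Hence, for mechanisms of this kind, hiding the terminals costs only a constant factor in efficiency. Table 1 lists our results.

| problem | private information | social cost |
|---|---|---|
| Steiner forest, rent-or-buy | terminals, volume, valuation | $\Theta(\log k)$ |
| metric facility location | location, volume, valuation | $\Theta(\log k)$ |
| non-metric facility location, $m$ facilities | connection costs, valuation | $O(\log k\log(mk))$ |
| node-weighted Steiner forest, $n$ nodes | terminals, valuation | $O(\log^2k\log n)$ |
| $m$ excludable public goods | monotone submodular valuation with values in $\{0,\dots,W\}$ | $O(\log k\log^2(mkW))$ |

**Table 1** All mechanisms are randomized, weakly group-strategyproof and budget balanced. They run in polynomial time, the last one with value and demand queries.

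Our guarantees differ from those of [13] in three respects. Efficiency holds in expectation. We do not prevent a player from helping others at no gain to himself. Finally, budget balance refers to the solution built: we bound the payments against the optimal social cost, not against the cheapest way of serving the selected players.

The mechanism splits the players at random into phases of doubling size. In each phase it computes a *proposal*, a set of resources, from the reports of earlier phases. It sells the whole proposal as one excludable public good. Whatever his demand is, a player then influences the sale only through a single number.

A direct analysis loses $\log k$ in each of the $\log k$ phases, for two reasons. Equal shares exclude some players, and a proposal may fit the sample much better than it fits new players. We show that both losses can be amortized over the phases. For the second loss, the key fact is that the cuts of a graph are closed under symmetric difference, which makes the sampling errors telescope.

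### 1.4 Related Work

Moulin and Shenker [18] studied mechanisms based on cross-monotonic cost shares. Roughgarden and Sundararajan [19] showed that such mechanisms with constant budget balance cannot beat $\Omega(\log^2k)$ for Steiner trees. Dobzinski et al. [6] proved an $\Omega(\log k)$ lower bound for all strategyproof mechanisms with constant budget balance.

Three papers are closest to ours. Georgiou and Swamy [11] gave polynomial-time, strategyproof, cost-recovering $O(\log k)$-approximate mechanisms for network design with public demands, and extensions to restricted multi-parameter settings. Dobzinski and Ovadia [7] allowed arbitrary valuations. For subadditive costs their mechanism is strategyproof, cost-recovering and $O(\log k)$-approximate. However, it solves an optimization problem that is NP-hard in general, and it can overcharge by a factor of $\Omega(k)$. They asked for computationally efficient mechanisms and for mechanisms not based on VCG. Birmpas et al. [3] obtained weak group-strategyproofness, budget balance and logarithmic approximation for symmetric submodular valuations, which do not capture network demands. We know of no earlier polynomial-time, strategyproof, cost-recovering mechanism with a polylogarithmic guarantee for Steiner trees with private terminals and access to edges.

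Several of our ingredients have precedents.

- Random sampling auctions set the offer to one group from the bids of another [1], sometimes together with equal cost shares [8].
- Fotakis and Tzamos [9] used an online algorithm for facility location games without money.
- Doubling samples appear in [10]. Lemma 5 adapts the charging argument of Gupta, Kehne and Levin [12].
- Joining nearby trees follows ideas from [2,14]. Our random penalties extend the sampling step of [14].
- The potential in Lemma 4 is inspired by localized PAC-Bayesian bounds [5].

### 1.5 Organization of the Paper

Section 2 defines the model, and Section 3 develops the lifting technique. We apply it to online algorithms in Section 4, to facility location in Section 5, and to Steiner forests in Section 6.

## 2 Preliminaries

Let $U$ be a set of $k\ge2$ players. Let $E$ be a finite set of resources with public costs $c(e)\ge0$, and write $c(X)=\sum_{e\in X}c(e)$. Player $i$ has a private non-increasing *loss function* $\ell_i:2^E\to\mathbb R_{\ge0}$ from a known class $\mathcal L$. If he may use the resources in $X$, he loses $\ell_i(X)$. A monotone valuation $v_i$ corresponds to $\ell_i(X)=v_i(E)-v_i(X)$.

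### 2.1 Mechanisms

A mechanism receives a report from $\mathcal L$ from each player. It outputs a shared set $F\subseteq E$ and, for each $i$, an access set $X_i\subseteq F$, a set $Y_i\subseteq E$ built individually for $i$, and a payment $p_i\ge0$. The *disutility* of player $i$ is $\ell_i(X_i\cup Y_i)+p_i$.

We call a randomized mechanism *admissible* if it has the following properties for every outcome of its random choices.

- *Individual Rationality*: A truthful player has disutility at most $\ell_i(\emptyset)$.
- *Budget Balance*: $\sum_ip_i=c(F)+\sum_ic(Y_i)$.
- *Weak Group-Strategyproofness*: No nonempty coalition can strictly decrease the disutility of all its members by misreporting. In particular, truthful reporting is a dominant strategy.

A resource that is built individually for two players is counted twice. A provider who can merge such copies still recovers his cost.

### 2.2 Social Cost Approximation

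The social cost of an outcome is
$$\Pi=c(F)+\sum_ic(Y_i)+\sum_i\ell_i(X_i\cup Y_i).$$
Under budget balance it equals the total disutility of the players. Its minimum is
$$\mathrm{OPT}=\min_{F\subseteq E}\Big(c(F)+\sum_i\ell_i(F)\Big).$$

Define the *residual cost* and the *stand-alone cost* of player $i$ as
$$r_i(F)=\min_{Y\subseteq E}\big(\ell_i(F\cup Y)+c(Y)\big),\qquad \sigma_i=r_i(\emptyset).\tag{1}$$
The function $r_i$ is non-increasing, $r_i\le\ell_i$, and $\sigma_i\le\mathrm{OPT}$.

The following bound is due to Dobzinski et al. [6]. We include a proof for our model.

**Proposition 1** *For a single resource of cost 1, no admissible mechanism is $o(\log k)$-approximate.*

*Proof* Let $\ell_i(E)=0$ and $\ell_i(\emptyset)=v_i$. Draw the $v_i$ independently from $[\frac1{4k},\frac14]$ with $\Pr[v_i\ge x]=\frac1{4kx}$. Fix the random choices and the other reports. Then player $i$ pays a fixed price if he is served, is served only if $v_i$ is at least this price, and pays nothing otherwise. His expected payment is thus at most $\frac1{4k}$. By budget balance, somebody is served with probability at most $\frac14$.

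The sum of the $v_i$ has mean $\mu=(1+\ln k)/4$ and variance at most $\frac18$. By Chebyshev's inequality, $\Pi\ge\mu-1$ with probability at least $\frac58$. On the other hand, $\mathrm{OPT}\le1$. ∎

## 3 Lifting Technique

Let $L=\lceil\log_2k\rceil$ and $q_j=2^{j-1-L}$ for $j\in[L]=\{1,\dots,L\}$. Give every player an independent uniform *time* $\tau_i\in(0,1]$. Define
$$A_j=\{i:\tau_i\le q_j\},\qquad B_j=\{i:q_j<\tau_i\le2q_j\},\qquad B_0=A_1 .$$
The *phases* $B_0,\dots,B_L$ partition $U$, and $A_j$ is the union of the phases before $B_j$. A player lies in $A_j$ with probability $q_j$, and in $B_j$ with the same probability.

A *proposal rule* computes, for each $j\in[L]$, a set $F_j\subseteq E$ from the reports and times of the players in $A_j$. It may be randomized. The rule is *$(a,b)$-good* if, for all truthful reports from $\mathcal L$,
$$\mathbb E\Big[\max_jc(F_j)\Big]\le a\cdot\mathrm{OPT},\qquad \mathbb E\Big[\sum_{j=1}^L\sum_{i\in B_j}r_i(F_j)\Big]\le b\cdot\mathrm{OPT}.\tag{2}$$
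No monotonicity or incentive property is required of the rule.

**Theorem 1 (Lifting Theorem)** *Every $(a,b)$-good proposal rule yields an admissible mechanism that is $(65aL+9b+4L+2)$-approximate. The mechanism runs in polynomial time if the rule does and if the minimum in (1) and a minimizer can be computed in polynomial time.*

### 3.1 The Mechanism

All quantities below are computed from the reports. Start with $F=\emptyset$ and $S_0=\emptyset$. For $j=1,\dots,L$ do the following.

1. Compute the proposal $F_j$ and its price $C_j=c(F_j\setminus F)$.
2. For $i\in B_j$, let $w_i=\sigma_i-r_i(F_j)$.
3. Call a nonempty set $S\subseteq B_j$ *solvent* if $w_i\ge C_j/|S|$ for all $i\in S$. Let $S_j$ be the union of all solvent sets.
4. If $S_j\neq\emptyset$, add $F_j$ to $F$. Give each $i\in S_j$ the access set $X_i=F_j$ for the fee $C_j/|S_j|$.

All other players get $X_i=\emptyset$. Finally, every player $i$ receives a set $Y_i$ that attains $r_i(X_i)$ and pays $c(Y_i)$ for it.

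A union of solvent sets is solvent, so $S_j$ is solvent or empty. It can be found by repeatedly removing from $B_j$ the players who cannot afford an equal share.

### 3.2 Budget Balance and Incentives

**Lemma 1** *The mechanism is admissible.*

*Proof* The fees of a phase pay exactly for the resources added to $F$ in that phase. Each $Y_i$ is paid for by its owner. This gives budget balance.

Fix the random choices, and let $r_i,\sigma_i,w_i$ refer to the true loss functions. Under any reports, the disutility of a player $i\in B_j$ is at least
$$r_i(F_j)+C_j/|S_j|\quad\text{if }i\in S_j,\qquad\qquad\sigma_i\quad\text{otherwise}.\tag{3}$$
Equality holds if $i$ is truthful. By solvency, a truthful player therefore has disutility at most $\sigma_i\le\ell_i(\emptyset)$.

Suppose that a coalition $T$ misreports and all its members strictly gain. Let $j$ be the first phase that meets $T$. By (3), $j\ge1$. The reports in $A_j$ are unchanged, and so are $F_j$ and $C_j$. Let $S$ and $S'$ be the sets selected in phase $j$ before and after the deviation.

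Each $i\in T\cap B_j$ now has disutility below $\sigma_i$. By (3), $i\in S'$ and $w_i>C_j/|S'|$. The other members of $S'$ are truthful. Hence $S'$ is solvent for the true values, and $S'\subseteq S$. Each $i\in T\cap B_j$ thus already had access to $F_j$, for a fee of at most $C_j/|S'|$. By (3) he does not gain, a contradiction. ∎

### 3.3 Social Cost Approximation

Assume truthful reports. If $\mathrm{OPT}=0$, then all stand-alone costs vanish and $\Pi=0$. So let $\mathrm{OPT}>0$, and put $K=\max_jc(F_j)$.

Players with similar stand-alone costs who benefit from a proposal can pay for it once there are enough of them. The next lemma bounds how many of them arrive before that point.

**Lemma 2** *Fix $U'\subseteq U$ and let $N_j=|U'\cap B_j|$. Let $\theta\ge0$ be any random variable, possibly dependent on the phases. Then*
$$\mathbb E\Big[\sum_{j=1}^LN_j\,\mathbf 1[N_j\le\theta]\Big]\le8\,\mathbb E[\theta]+2L .$$

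*Proof* Assume $U'\ne\emptyset$ and let $\mu_j=q_j|U'|$. We claim that
$$N_j\mathbf 1[N_j\le\theta]\le2\mu_j\mathbf 1[\mu_j\le2\theta]+2(N_j-\mu_j)^2/\mu_j .$$
If $\mu_j\le2\theta$, this follows from $N_j-2\mu_j\le(N_j-\mu_j)^2/(4\mu_j)$. If $\mu_j>2\theta$ and $N_j\le\theta$, then $N_j<\mu_j/2$ and the last term exceeds $\mu_j/2$. In the remaining case the left side is zero.

Since the $\mu_j$ double, the first terms on the right sum to at most $8\theta$. Each last term has expectation at most 2, because $N_j$ is binomial with mean $\mu_j$. ∎

**Lemma 3 (Exclusion Lemma)**
$$\mathbb E\Big[\sum_{j=1}^L\sum_{i\in B_j\setminus S_j}\sigma_i\Big]\le(64aL+8b+4L+1)\,\mathrm{OPT}.$$

*Proof* The players with $\sigma_i\le2^{-L}\mathrm{OPT}$ contribute at most $\mathrm{OPT}$ in total. Partition the others into the $L$ classes $U^x=\{i:x/2<\sigma_i\le x\}$, where $x=2^{-h}\mathrm{OPT}$ and $0\le h<L$.

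Fix a class. Let $N_j=|U^x\cap B_j|$, and let $N'_j$ count those of these players with $r_i(F_j)\ge x/4$. We claim that
$$|U^x\cap B_j\setminus S_j|\le2N_j'+N_j\mathbf 1[N_j\le8K/x].\tag{4}$$
This is clear if $N_j\le2N'_j$ or $N_j\le8K/x$. Otherwise, the remaining $N_j-N'_j>4K/x$ players all have $w_i>x/4$. As $C_j\le K$, they form a solvent set and belong to $S_j$. This proves (4).

Multiply (4) by $x$ and sum over all phases and classes. The terms $2xN_j'$ add up to at most $8\sum_j\sum_{i\in B_j}r_i(F_j)$. By Lemma 2, the other terms contribute at most $64\,\mathbb E[K]+2Lx$ per class in expectation. The values $x$ sum to at most $2\,\mathrm{OPT}$, so (2) completes the proof. ∎

*Proof (Theorem 1)* By budget balance and (3),
$$\Pi\le\sum_{i\in B_0}\sigma_i+LK+\sum_{j=1}^L\sum_{i\in B_j}r_i(F_j)+\sum_{j=1}^L\sum_{i\in B_j\setminus S_j}\sigma_i .$$
The first sum has expectation at most $k2^{-L}\mathrm{OPT}\le\mathrm{OPT}$. The theorem follows from (2) and Lemmas 1 and 3. ∎

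### 3.4 Sampling Lemma

To verify (2), we compare the players of $B_j$ whom a proposal serves badly with those of $A_j$. For $H\subseteq U$ and a family $\mathcal H$ of subsets of $U$, define
$$D_j(H)=|H\cap B_j|-4\,|H\cap A_j|,\qquad\Delta_j(\mathcal H)=\max_{H\in\mathcal H}D_j(H).$$

**Lemma 4 (Sampling Lemma)** *Let $\mathcal H$ be a family that contains $\emptyset$ and does not depend on the times.*

1. *If $\mathcal H$ is a chain, then $\mathbb E[\Delta_j(\mathcal H)]\le4$ for every $j\in[L]$.*
2. *If $\mathcal H$ is closed under symmetric difference, then $\sum_{j=1}^L\mathbb E[\Delta_j(\mathcal H)]\le12\ln|\mathcal H|$.*

A union bound gives $O(\log|\mathcal H|)$ for each phase. The second part gives this bound for all phases together.

*Proof* For fixed $j$ the variables $D_j(\{i\})$ are independent, and
$$\mathbb E\big[e^{D_j(\{i\})/4}\big]=1+q_j(e^{1/4}+e^{-1}-2)\le e^{-q_j/4}.\tag{5}$$

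For the first part, order the players so that every set of the chain is a prefix. By (5), $e^{D_j/4}$ is a non-negative supermartingale along the prefixes, starting at 1. The maximal inequality gives $\Pr[\Delta_j\ge u]\le e^{-u/4}$. Integrating over $u\ge0$ proves the claim.

For the second part, let $\Phi(u)=\ln\sum_{H\in\mathcal H}e^{-u|H|}$ for $u\ge0$. This function is non-increasing, with values in $[0,\ln|\mathcal H|]$. Put $P_j(H)=|H\cap B_j|+4|H\cap A_j|$, and let $H^*$ attain $\Delta_j$. Every $H\in\mathcal H$ satisfies
$$D_j(H^*\triangle H)\ge\Delta_j-P_j(H).$$
Since $H\mapsto H^*\triangle H$ is a bijection of $\mathcal H$, we get
$$\frac{\Delta_j}4\le\ln\sum_{H\in\mathcal H}e^{D_j(H)/4}-\ln\sum_{H\in\mathcal H}e^{-P_j(H)/4}.$$

By concavity of the logarithm and (5), the first logarithm has expectation at most $\Phi(q_j/4)$. The second logarithm is convex in the variables $P_j(H)$, whose means are $5q_j|H|$. Its expectation is therefore at least $\Phi(5q_j/4)\ge\Phi(2q_j)$. Thus
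$$\mathbb E[\Delta_j]\le4\big(\Phi(q_j/4)-\Phi(2q_j)\big).$$
As $2q_j=q_{j+3}/4$, the sum over $j$ splits into three telescoping sums, each at most $4\ln|\mathcal H|$. ∎

## 4 Problems with Online Algorithms

An online algorithm for $\mathcal L$ receives the loss functions one at a time and maintains a growing set of resources. When $\ell_i$ arrives, it enlarges its set to some $F'$ and pays $\ell_i(F')$ plus the cost of the new resources. It is *$R$-competitive in random order* if its expected total cost is at most $R\cdot\mathrm{OPT}$ for a uniformly random arrival order.

**Theorem 2** *If $\mathcal L$ has an online algorithm that is $R$-competitive in random order, then it has an admissible $O(R\log k)$-approximate mechanism. The mechanism runs in polynomial time if the algorithm does and if (1) can be solved in polynomial time.*

Run the algorithm once on the reports, in the order of the times. Let $F_j$ be its set after the players of $A_j$ have arrived. Theorem 2 follows from the Lifting Theorem and the next lemma.

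**Lemma 5** *This proposal rule is $(R,2R)$-good.*

*Proof* Every $F_j$ is contained in the final set of the algorithm, which gives the first bound.

Let $F^{-i}(\tau)$ be the set obtained by running the algorithm on the players other than $i$ with time at most $\tau$. It does not depend on $\tau_i$ and grows with $\tau$. Hence $e_i(\tau)=\mathbb E[r_i(F^{-i}(\tau))]$ is non-increasing. When $i$ arrives, the algorithm pays at least $r_i(F^{-i}(\tau_i))$. Therefore
$$\sum_i\int_0^1e_i(\tau)\,d\tau\le R\cdot\mathrm{OPT}.$$

If $i\in B_j$ with $j\ge1$, then $F_j=F^{-i}(q_j)\supseteq F^{-i}(\tau_i/2)$. The second expectation in (2) is thus at most $\sum_i\int_0^1e_i(\tau/2)\,d\tau\le2R\cdot\mathrm{OPT}$. ∎

**Corollary 1** *The guarantees in the last three rows of Table 1 hold.*

*Proof* Non-metric facility location has a polynomial-time random-order algorithm with $R=O(\log(mk))$ [12, Theorem 6.3]. A valuation is modeled as the connection cost to an additional free facility. The minimum in (1) is attained with $|Y|\le1$.

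Node-weighted PCSF has a polynomial-time online algorithm with $R=O(\log k\log n)$ [4, Theorem 1]. Here (1) is a shortest path problem.

For submodular valuations we use [15, Theorem 1]. Suppose that $k$ monotone submodular functions with values in $\{0,\dots,W\}$ arrive online on a ground set of size $N$. The theorem gives a polynomial-time algorithm that maintains a growing set on which all arrived functions attain their maxima. Its competitive ratio is $O(\log N\log(kW))$.

For each arrival, add to the ground set its own tokens of costs $1,2,\dots,2^{\lfloor\log_2W\rfloor}$. Present a valuation $v$ as the monotone submodular function
$$X\mapsto\min\{v(E),\ v(X\cap E)+\text{cost of its own tokens in }X\}.$$
The cheapest cover costs $\mathrm{OPT}$, and the tokens of a player always cost at least his loss. Thus $R=O(\log^2(mkW))$. A demand query with prices 0 on $F$ and $c$ elsewhere solves (1). ∎

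## 5 Metric Facility Location Problem with Private Locations

Call $g:[0,\infty)\to[0,\infty)$ a *distance loss* if it is non-decreasing, concave and bounded, with $g(0)=0$. A jump at 0 is allowed. Such a function is subadditive. We set $g(\infty)=\sup g$. For statements about running time, $g$ is piecewise linear and given explicitly. The main example is $g(u)=\min\{v,\lambda u\}$, for a player with valuation $v$ and traffic volume $\lambda$.

Let $E$ be a set of facilities in a public finite metric space with distance $d$. Player $i$ has a private location $z_i$ and a private distance loss $g_i$. His loss function is $\ell_i(X)=g_i(d(z_i,X))$, where $d(z_i,\emptyset)=\infty$.

**Theorem 3** *Metric facility location with private locations and private distance losses has an admissible polynomial-time mechanism that is $O(\log k)$-approximate.*

By Proposition 1, this is optimal up to a constant factor.

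### 5.1 Proposal Rule

Let $F_j$ be a 6-approximate minimizer of $c(F)+\sum_{i\in A_j}\ell_i(F)$. It can be found by the filtering method of [20], as follows.

Solve the standard linear relaxation with connection costs $g_i(d(z_i,p))$. Let $\rho_i$ be the smallest radius around $z_i$ that contains half of the fractional assignment of $i$. Then $g_i(\rho_i)$ is at most twice his fractional connection cost. By increasing radius, select a maximal family of these balls with disjoint facility sets. Open the cheapest facility in each.

This at most doubles the fractional opening cost. Every player has an open facility within $3\rho_i$, and $g_i(3\rho_i)\le3g_i(\rho_i)$. Return the better of this solution and $\emptyset$.

### 5.2 Social Cost Approximation

**Lemma 6** *This proposal rule is $(6,\,54L+4)$-good.*

*Proof* The optimum for $A_j$ is at most $\mathrm{OPT}$, so
$$c(F_j)+\sum_{i\in A_j}\ell_i(F_j)\le6\,\mathrm{OPT}.\tag{6}$$

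Let $F^*$ attain $\mathrm{OPT}$ and fix $x>0$. Consider the players with $\sigma_i>x$ and $\ell_i(F^*)<x/4$. If there are any, then $F^*\ne\emptyset$. Assign each of them to a nearest facility $p\in F^*$, and let $U_{x,p}$ be the set assigned to $p$. Since $\sigma_i\le c(p)+\ell_i(F^*)$, this set is empty unless $x<\frac43c(p)$.

For $F\subseteq E$ define
$$H_{x,p}(F)=\{i\in U_{x,p}:g_i(d(p,F))>3x/4\}.$$
This set depends only on $d(p,F)$ and grows with it. These sets and $\emptyset$ therefore form a chain $\mathcal H_{x,p}$.

For $i\in U_{x,p}$, subadditivity gives $|g_i(d(p,F))-\ell_i(F)|<x/4$. Consequently $r_i(F)>x$ implies $i\in H_{x,p}(F)$, which in turn implies $\ell_i(F)>x/2$. It follows that
$$|\{i\in B_j:r_i(F_j)>x\}|\le|\{i\in B_j:\ell_i(F^*)\ge\tfrac x4\}|+4\,|\{i\in A_j:\ell_i(F_j)>\tfrac x2\}|+\sum_{p\in F^*}\Delta_j(\mathcal H_{x,p}).$$

Integrate over $x>0$ and sum over $j$. The first terms give at most $4\,\mathrm{OPT}$. By (6), the second terms give at most $48L\cdot\mathrm{OPT}$. By the first part of Lemma 4, the last terms give at most $\frac{16}3L\,c(F^*)$ in expectation. ∎

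The minimum in (1) is attained with $|Y|\le1$. Theorem 3 now follows from the Lifting Theorem.

## 6 Prize-Collecting Steiner Forest Problem with Private Terminals

Let $G=(V,E)$ be a connected undirected graph with positive edge costs and shortest-path distance $d$. Let $d_X$ be the distance when the edges of $X$ have length zero. Player $i$ has private terminals $s_i,t_i$ and a private distance loss $g_i$. His loss function is
$$\ell_i(X)=g_i(d_X(s_i,t_i)).$$

Taking $g_i(u)=v_i$ for $u>0$ describes a player who has valuation $v_i$ for being connected. If an outside service is available to him at a penalty, as in [13], we replace $v_i$ by the minimum of the valuation and the penalty. Taking $g_i(u)=\min\{v_i,\lambda_iu\}$ gives multicommodity rent-or-buy, where missing edges are rented at rate $\lambda_i$.

**Theorem 4** *The Steiner forest problem with private terminals and private distance losses has an admissible polynomial-time mechanism that is $O(\log k)$-approximate. In particular, this holds for PCSF and for multicommodity rent-or-buy.*

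By Proposition 1, this is optimal up to a constant factor. Theorem 2 with a logarithmically competitive online algorithm would give only $O(\log^2k)$.

### 6.1 Proposal Rule

Let $h_i(u)=\min\{g_i(u),u\}$. We first observe that
$$r_i(F)=h_i(d_F(s_i,t_i)).\tag{7}$$
Indeed, reducing the distance from $u_0=d_F(s_i,t_i)$ to $u$ costs at least $u_0-u$. The concave function $g_i(u)+u_0-u$ is minimized over $[0,u_0]$ at an endpoint. Both endpoint values are attainable, by buying nothing or by completing a shortest path. In particular, (1) can be solved in polynomial time.

The right derivative $h_i'$ is non-increasing, with values in $[0,1]$. Independently for each player, draw a *random penalty* $\pi_i\in[0,c(E)]$ with $\Pr[\pi_i>u]=h_i'(u)$ for $0\le u<c(E)$. Put $r_i^\pi(F)=\min\{\pi_i,d_F(s_i,t_i)\}$. By (7),
$$\mathbb E[r_i^\pi(F)]=r_i(F)\quad\text{for every fixed }F.\tag{8}$$

The proposal $F_j$ is computed in two steps.

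1. Run a deterministic polynomial-time 3-approximation algorithm for PCSF [13,16] on the pairs of $A_j$ with penalties $\pi$. Let $F_j^\circ$ be its forest, and let $Q_j\subseteq A_j$ be the set of players it leaves unconnected.
2. Call two trees $T,T'$ of $F_j^\circ$ *close* if $d(T,T')\le\min\{c(T),c(T')\}$. Choose a spanning forest of the graph of close pairs. For each of its edges, add a shortest path between the two trees. The result is $F_j$.

Let $\mathrm{OPT}_\pi$ be the optimal PCSF cost for all of $U$ with penalties $\pi$. Any $F$ extends to a PCSF solution of cost at most $c(F)+\sum_ir_i^\pi(F)$. Hence (8) gives
$$\mathbb E[\mathrm{OPT}_\pi]\le\mathrm{OPT}.\tag{9}$$

**Lemma 7** *Close trees lie in the same component of $F_j$. Moreover, $c(F_j)\le6\,\mathrm{OPT}_\pi$ and $\pi(Q_j)\le3\,\mathrm{OPT}_\pi$.*

*Proof* The first claim holds by construction. Root each tree of the spanning forest, and charge each added path to its child endpoint $T$. The path costs at most $c(T)$, so $c(F_j)\le2c(F_j^\circ)$. Finally, $c(F_j^\circ)+\pi(Q_j)\le3\,\mathrm{OPT}_\pi$. ∎

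### 6.2 Reduction to Cuts

Fix the penalties of all players. Let $F^*$ be an optimal PCSF forest for them, and let $U^*$ be the set of players it connects. For $x>0$ put $\delta=x/4$ and
$$U_x=\{i\in U^*:\pi_i>x,\ d(s_i,t_i)>x\}.$$
Among the terminals of the players in $U_x$, choose a maximal set $Z_x$ with pairwise distances greater than $\delta$. Map each of these terminals $u$ to a point $z(u)\in Z_x$ within distance $\delta$.

View the edges as line segments. The balls of radius $\delta/2$ around the points of $Z_x$ are disjoint. Each contains a part of $F^*$ of length at least $\delta/2$, since $F^*$ connects its center to a terminal at distance more than $x$. Therefore
$$|Z_x|\le8\,\mathrm{OPT}_\pi/x.\tag{10}$$

For $J\subseteq Z_x$, let $H(J)$ be the set of players $i\in U_x$ for which exactly one of $z(s_i)$ and $z(t_i)$ lies in $J$. Let $\mathcal H_x$ be the family of these sets. It does not depend on the times and has at most $2^{|Z_x|}$ members. It is closed under symmetric difference, because $H(J)\triangle H(J')=H(J\triangle J')$.

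**Lemma 8** *For every $x>0$ and $j\in[L]$,*
$$|\{i\in B_j\cap U^*:r_i^\pi(F_j)>x\}|\le4\,|\{i\in Q_j:\pi_i>x\}|+2\Delta_j(\mathcal H_x).$$

*Proof* Call a tree of $F_j^\circ$ *large* if it costs at least $2\delta$. If a point of $Z_x$ is within distance $\delta$ of a large tree, label it with the component of $F_j$ that contains this tree. The label is well defined, since two large trees within distance $\delta$ of one point are close. Give every other point of $Z_x$ a label of its own.

Let $I$ be the set of players $i\in U_x$ for which $z(s_i)$ and $z(t_i)$ have different labels. We make three observations.

(i) Suppose that $i\in U_x\setminus I$. Then either $z(s_i)=z(t_i)$, or both terminals are within distance $2\delta$ of the same component of $F_j$. In both cases $d_{F_j}(s_i,t_i)\le4\delta=x$. A player $i\in U^*$ with $r_i^\pi(F_j)>x$ lies in $U_x$, and hence in $I$. The left side of the lemma is thus at most $|I\cap B_j|$.

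(ii) Suppose that $F_j^\circ$ connects a player $i\in U_x$. Then his tree costs more than $x$, so it is large. Both $z(s_i)$ and $z(t_i)$ are within distance $\delta$ of it, and so $i\notin I$. Hence $I\cap A_j\subseteq\{i\in Q_j:\pi_i>x\}$.

(iii) Form $J$ by including each label class independently with probability $\frac12$. Then $H(J)\subseteq I$, and each player of $I$ lies in $H(J)$ with probability $\frac12$. Since $D_j$ is additive,
$$D_j(I)=2\,\mathbb E_J[D_j(H(J))]\le2\Delta_j(\mathcal H_x).$$

The lemma follows because $|I\cap B_j|=4|I\cap A_j|+D_j(I)$. ∎

### 6.3 Social Cost Approximation

**Lemma 9** *The proposal rule is $(6,\ 12L+134\ln k+2)$-good.*

*Proof* The first bound follows from Lemma 7 and (9).

For the second, keep the penalties fixed. Every player satisfies $r_i^\pi(F_j)\le\mathrm{OPT}_\pi$, so (11) below is trivial if $\mathrm{OPT}_\pi=0$. Assume otherwise. The players outside $U^*$ have total residual cost at most $\pi(U\setminus U^*)\le\mathrm{OPT}_\pi$. For the players in $U^*$ we use
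$$r_i^\pi(F_j)\le\frac{\mathrm{OPT}_\pi}k+\int_{\mathrm{OPT}_\pi/k}^{\mathrm{OPT}_\pi}\mathbf 1[r_i^\pi(F_j)>x]\,dx .$$

Sum over the players and apply Lemma 8 under the integral. By Lemma 7, the terms involving $Q_j$ contribute at most $4\sum_j\pi(Q_j)\le12L\cdot\mathrm{OPT}_\pi$. By the second part of Lemma 4 and (10),
$$\sum_{j=1}^L2\,\mathbb E[\Delta_j(\mathcal H_x)\mid\pi]\le24\,|Z_x|\ln2\le134\,\mathrm{OPT}_\pi/x .$$
Integrating over $x$ yields
$$\mathbb E\Big[\sum_{j=1}^L\sum_{i\in B_j}r_i^\pi(F_j)\ \Big|\ \pi\Big]\le(12L+134\ln k+2)\,\mathrm{OPT}_\pi.\tag{11}$$

Now take the expectation over the penalties. Given the times, $F_j$ is independent of the penalties of the players in $B_j$. By (8), we may thus replace $r_i^\pi$ by $r_i$ on the left. By (9), we may replace $\mathrm{OPT}_\pi$ by $\mathrm{OPT}$ on the right. ∎

Theorem 4 follows from Lemma 9 and the Lifting Theorem.

## 7 Conclusions

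We obtained polynomial-time, budget balanced and weakly group-strategyproof mechanisms for players whose demands are private. For Steiner forests, rent-or-buy and metric facility location, their expected social cost matches the lower bound for a single public good up to a constant factor.

Two questions remain open. The first is whether a deterministic polynomial-time mechanism can achieve the same guarantees. The second is whether, with private demands, the payments can also be kept within a constant factor of the cheapest solution for the players who are served.
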